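# The Net Cost of Observation in Bandits with Graph Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a weakly observable feedback graph, the learner has to play some arms in order to see others. Lee, Luo and Zhang (2020) bound the regret by the total loss of a set of such observers chosen in advance. We ask what observation really costs. We show that only the observers' *final gaps* to the best arm matter, even for adversarial losses, and that only *independent* sets of arms have to be paid for. Let $\Gamma$ be the largest total gap needed to dominate an independent set, and let $L_\star$ be the loss of the best arm. We obtain regret $\tilde O((\Gamma L_\star)^{1/3}+\sqrt\Gamma+\sqrt{\alpha L_\star}+K^2)$ on every observable graph with $K$ arms and independence number $\alpha$, with no knowledge of the losses. In particular, the regret on a fixed weakly observable graph is $\tilde O(\sqrt T)$ whenever the arms that finish within $\sqrt T$ of the best one dominate the loopless arms. A refinement of this bound is tight up to logarithmic factors and the additive term, for every graph, horizon and gap vector outside one degenerate case. The general algorithm comes from minimax duality and is not efficient. We give an efficient algorithm for a weaker form of the bound.

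**Keywords:** multi-armed bandits, feedback graphs, small-loss bounds, weak observability.

## 1. Introduction

In bandits with graph feedback (Mannor and Shamir, 2011), a learner plays one of $K$ arms in each of $T$ rounds and sees the losses of that arm's out-neighbors in a known directed graph. Alon et al. (2015) proved that the minimax regret grows as $\sqrt T$ on strongly observable graphs and as $T^{2/3}$ on weakly observable ones. The slower rate arises because some arms can be seen only by playing others, which may be bad.

Lee, Luo and Zhang (2020) initiated the study of small-loss bounds for weakly observable graphs. They ruled out bounds in terms of $L_\star$ alone. In their place they obtained $\tilde O(L_{\mathcal D}^{2/3})$, where $L_{\mathcal D}$ is the average loss of a weakly dominating set given to the algorithm. On directed complete bipartite graphs they also found two regimes. The regret is $\tilde O(\sqrt{L_\star})$ if the best arm has a self-loop. Otherwise it is $\tilde O(L_S^{2/3})$, where $L_S$ is the smallest loss of an arm with a self-loop.

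In the first regime the observer may have linear loss, and yet observation is free. So the observer's loss cannot be the right measure. This leads to our question.

> *Given the final losses $L_1,\dots,L_K$ of all arms, how much must a learner have paid for observation, and for observing which arms?*

| Graph | Lee et al. (2020) | This paper |
|---|---|---|
| Directed complete bipartite | $\sqrt{L_\star}$ if $L_S=L_\star$, else $L_S^{2/3}$ | $((L_S-L_\star)L_\star)^{1/3}+\sqrt{L_S}$ |
| Weakly observable | $L_{\mathcal D}^{2/3}$, with $\mathcal D$ fixed in advance | $(\Gamma L_\star)^{1/3}+\sqrt{\Gamma+L_\star}$ |
| Lower bound | no bound in $L_\star$ alone | matching, for each graph and gap vector |

*Table 1: Summary, omitting logarithms and dependence on the size of the graph. We have $\Gamma\le\sum_{j\in\mathcal D}(L_j-L_\star)$ for every set $\mathcal D$ that dominates the loopless arms. Section 4 gives the exact sense of "matching".*

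Our contributions are as follows.

- (Section 3) We define a quantity $R(L_\star,\Delta)$, where $\Delta_j=L_j-L_\star$. We show that a single algorithm has regret $\tilde O(R(L_\star,\Delta)+K^2)$ on all loss sequences. The gaps are net quantities, so an observer may trail by $\Omega(T)$ midway provided that it catches up. For example, on a bipartite graph with $L_\star=T/2$ and $L_S-L_\star=T^{2/3}$, the bound improves from $T^{2/3}$ to $T^{5/9}$.
- (Section 3.4) The bound adapts to the cheapest dominating set in hindsight. It can also be polynomially smaller than the bound given by that set.
- (Section 4) We prove that $R$ is the right quantity, even for algorithms that are told bounds on $L_\star$ and on every gap.
- (Section 5) We show that Exp3-IX with a bonus for observers efficiently competes with the cheapest dominating set, given one tuning parameter.

The main algorithm is a form of Thompson sampling. Its target is the best arm together with a growing collection of cheap observers, which the learner requests without knowing who they are. The central step shows that few requests are ever needed.

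**Related work.** Small-loss bounds for graph feedback begin with Lykouris et al. (2018). For strongly observable graphs, Zhang et al. (2026) recently obtained $\tilde O(\sqrt{\alpha L_\star}+\alpha)$ with an efficient algorithm. For weakly observable graphs we know of no improvement on the small-loss bounds of Lee et al. (2020), the work closest to ours. They also give tunings that sacrifice the $T^{2/3}$ rate to favor arms with self-loops. Those are incomparable with our result.

Chen et al. (2021) refined the worst-case bounds using fractional covering and packing. Kocák and Carpentier (2023) found the minimax regret at every horizon when all arms have self-loops. Their complexity distinguishes near-optimal observers from maximally bad ones, and our lower bound extends their argument to arbitrary gaps and loopless arms.

Covering programs weighted by gaps are well known for *stochastic* losses (Wu et al., 2015; Marinov et al., 2022). Best-of-both-worlds algorithms (Ito et al., 2022) exploit gaps under stochastic or corrupted stochastic losses. We make no such assumption. Borrowed techniques are credited where they are used.

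## 2. Problem Setup and Notations

Let $K,T\ge2$. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$ the learner plays $i_t$ and sees $\ell_{t,j}$ for all $j$ with $i_t\to j$ in a known directed graph $G$ on $[K]$. Let $L_j=\sum_t\ell_{t,j}$, and let $i^\star$ minimize $L_j$. Put $L_\star=L_{i^\star}$ and $\Delta_j=L_j-L_\star$. The regret is $\mathrm{Reg}=\mathbb E\sum_t\ell_{t,i_t}-L_\star$.

**Graph notions.** We assume that $G$ is observable, meaning that every arm has an in-neighbor. Let $S$ be the set of arms with self-loops. The other arms are *loopless*. A loopless arm is *weakly observable* if some other arm does not observe it.

A set is *independent* if no edge joins two distinct members. Let $\alpha$ and $\alpha_S$ be the largest sizes of independent subsets of $[K]$ and of $S$. A set $D$ *dominates* $U$ if each member of $U$ has an in-neighbor in $D$. Let $V_+$ be the set of arms that have an outgoing edge, and let $k=|V_+|\le K$.

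**Other notations.** For a vector $q$, write $q(A)=\sum_{j\in A}q_j$ and $W_i(q)=\sum_{j\to i}q_j$. Let $J=\lceil12\log_2(KT)\rceil\ge24$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $J$.

**The complexity measure.** For $\Delta\in[0,T]^K$, $L\in[0,T]$ and integers $n\ge1$, define

$$
\Gamma_n(\Delta)=\max_{U\text{ independent}}\ \min\big\{\Delta(D\setminus U):\ D\text{ dominates }U,\ |D|\le n\big\},
$$

$$
R(L,\Delta)=\min_{n\ge1}\Big\{\frac{\Gamma_n(\Delta)}{n}+\sqrt{nL}+n\Big\},
$$

where $\min\emptyset=\infty$. To read this, think of $U$ as the arms competing to be best. Playing each member of $D$ with probability $1/n$ costs $\Delta(D\setminus U)/n$ and inflates the variance of loss estimates by a factor $n$.

The sequence $\Gamma_n$ is nonincreasing, and it is constant for $n\ge\alpha$. We call its final value $\Gamma$. This is a weighted relative of the independence domination number (Aharoni et al., 2002). If $\Gamma_{n_0}\le\bar\Gamma$, then optimizing over $n\ge n_0$ gives

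$$
R(L,\Delta)=O\big((\bar\Gamma L)^{1/3}+\sqrt{\bar\Gamma}+\sqrt{n_0L}+n_0\big).\tag{1}
$$

Also, $1\le R(L,\Delta)\le2KT$, where the upper bound follows by taking $n=K$.

## 3. $\tilde O(R(L_\star,\Delta))$ Regret Bound

As in Bubeck et al. (2015) and Lattimore and Szepesvári (2019), minimax duality lets us assume that the loss sequence $\ell$ is drawn from a known prior with finite support. Then $i^\star$, $\Delta$ and $R=R(L_\star,\Delta)$ are random variables. So is the minimizer $N$ in the definition of $R$. They satisfy

$$
N\le R,\qquad NL_\star\le R^2,\qquad \Gamma_N\le NR.\tag{2}
$$

Our goal is Bayesian regret $\tilde O(\mathbb ER+k^2)$. Let $\mathcal F_t$ be the history before round $t$, and write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on it. Let $\pi_t$ be the distribution of $i_t$ given $\mathcal F_t$. Put $W_{t,j}=W_j(\pi_t)$ and $\mu_t=\mathbb E_t\ell_t$.

We describe three components in turn. All proofs are in Appendix A.

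### 3.1 Calibration of Posterior Means

The posterior cannot persistently overestimate the loss of an arm that is being observed. The next lemma makes this precise. It is a Bayesian counterpart of the implicit exploration inequality of Neu (2015). We use it in the way Russo and Van Roy (2014) use confidence bounds.

**Lemma 1.** *For any policy there is a random variable $\xi\ge0$ with $\mathbb E\xi\le1$ such that, for all arms $j$, intervals $I\subseteq[T]$ and $\lambda\ge1$,*

$$
\sum_{t\in I}(\mu_{t,j}-\ell_{t,j})\le4J\lambda+\xi+\sum_{t\in I}\frac{\mu_{t,j}}{1+\lambda W_{t,j}}.
$$

### 3.2 Covering Poorly Observed Arms

The definition of $\Gamma_n$ promises observers only for independent sets. A set of poorly observed arms need not be independent, but it is sparse enough for half of it to be covered. Alon et al. (2015, Lemma 8) relate domination to independence when all arms have the same price. We need the following version with weights and prices.

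**Lemma 2.** *Let $\Gamma_n<\infty$, $q\in\mathbb R_+^K$ and $w>0$. Suppose that $B=\{i:W_i(q)\le w\}$ has $q(B)\ge72Jnw$. Then some $D\subseteq V_+$ with $|D|\le n$ and $\Delta(D)\le\Gamma_n$ dominates at least half of the $q$-mass of $B$.*

### 3.3 A Target That Supplies Its Own Observers

The target is a distribution over arms that depends on the history and on the unknown $\ell$. It has three ingredients.

The first is a vector $x$ of requested observers. It starts at zero and only grows. The learner knows $x$ as a function of $\ell$, so it can compute the posterior mean of $x$.

The second handles cancellations in the gaps. An observer added at time $\tau$ may cost much more than $\Delta_j$ from then on. This can happen only if it was ahead of $i^\star$ before $\tau$, and such a lead can be collected. Let $(j^\dagger,\tau^\dagger)\in[K]\times[T]$ maximize $\sum_{t<\tau}(\ell_{t,i^\star}-\ell_{t,j})$. Put $v_t=j^\dagger$ for $t<\tau^\dagger$, and $v_t=i^\star$ otherwise.

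The third is a small fixed vector that keeps the observers themselves observed:

$$
z_j=\frac1k\min\Big\{\frac1N,\frac R{\Delta_j}\Big\}\quad(j\in V_+),\qquad z_j=0\quad(j\notin V_+).
$$

The target in round $t$ is $u=b+o$, where

$$
o=\tfrac14(z+x),\qquad b=\tfrac14e_{v_t}+\big(\tfrac34-\|o\|_1\big)e_{i^\star}.\tag{3}
$$

---

**Algorithm 1** (for a known prior). Let $M=2048J^3$. Initialize $x=0$ and $\mathsf{spent}=0$. In each round $t$:

1. Let $\hat\imath_t$ minimize $\mu_{t,j}$. Put $m_t=\mu_{t,\hat\imath_t}$ and $g_{t,j}=\mu_{t,j}-m_t$. Let $n_t$ be a posterior median of $N$. Set $\rho_t=4\mathbb E_tR$, $\eta_t=n_t/\rho_t$ and $\beta_t=\eta_t/(80J)$.
2. Compute $p=\mathbb E_tb$ and $y=\mathbb E_to$ from (3). For $l\in[J]$ let $C_l=\{j:2^{-l}<g_{t,j}\le2^{1-l}\}$. Obtain $\tilde p$ from $p$ by zeroing every class $C_l$ with $p(C_l)<4\beta_t$. Set $q=\tilde p+y$.
3. For each *level* $\sigma\in\{1,\frac12,\dots,2^{-J}\}$, let $B_\sigma=\{i:W_i(q)\le\sigma/M\}$. If $\mathsf{spent}\le\frac12$ and $q(B_\sigma)>n_t\sigma$ for some $\sigma$, make a *request* at the largest such level:
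   - Add the price $32n_t\sigma/M$ to $\mathsf{spent}$.
   - On every loss sequence with $N\le n_t$, *serve* the request by adding $(32\sigma/M)\mathbf 1_D$ to $x$. Here $D$ is the first set, in a fixed order, that satisfies Lemma 2 for that sequence's gaps with $n=N$ and $w=\sigma/M$.
   - Return to Step 2.
4. Play $i_t\sim\pi_t=\frac12q+(1-\frac12\|q\|_1)e_{\hat\imath_t}$.

---

Lemma 2 applies in Step 3 because $M\ge72J$. The loop ends because prices are bounded away from zero. A subscript $t$ on $x,b,o,u,p,\tilde p,y,q$ denotes the value at Step 4.

The zeroing in Step 2 is related to arm freezing (Lykouris et al., 2018; Bubeck and Sellke, 2020). We apply it to whole classes of predicted loss, so it needs no recursion.

The target is nearly as good as the best arm, whatever requests are made.

**Lemma 3.** *At all times $u$ is a probability vector, $b_{i^\star}\ge\frac14$ and $\|o\|_1\le\frac12$. For $j\in V_+$ we have $o_j\le\frac{k+1}4W_j(z)$ and $W_j(z)\ge2^{-J}$. Moreover, $\sum_t\langle u_t,\ell_t\rangle\le L_\star+R/2$.*

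The remaining danger is that the poorly observed set keeps changing and exhausts the budget. However, each request raises the posterior probability that the arms concerned are permanently covered. That can happen only a few times per arm, and the target is spread over arms of constant total weight.

**Lemma 4.** *With probability at least $1-1/T$, the final value of $\mathsf{spent}$ is at most $\frac12$.*

These lemmas give the main result, which involves no prior.

**Theorem 5.** *For every observable graph and horizon there is an algorithm such that, on every loss sequence,*

$$
\mathrm{Reg}=O\big(J^7R(L_\star,\Delta)+J^2k^2\big).
$$

*There is also an algorithm with $\mathrm{Reg}=O(J^7R(T,\Delta))$ on every loss sequence. Both depend only on $G$ and $T$.*

### 3.4 Consequences

Taking $n_0=\alpha$ in (1) gives the bound in the abstract. Two other choices give the following.

**Corollary 6.** *(a) Simultaneously for all sets $\mathcal D$ that dominate the loopless arms, the first algorithm of Theorem 5 has regret*

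$$
\tilde O\Big((\Delta(\mathcal D)L_\star)^{1/3}+\sqrt{\Delta(\mathcal D)}+\sqrt{(|\mathcal D|+\alpha_S)L_\star}+k^2\Big).
$$

*(b) Suppose that $s=|S|\ge1$ and every arm of $S$ observes every loopless arm. Let $\Delta_S=\min_{j\in S}\Delta_j$. Then one can achieve regret $\tilde O\big((\Delta_SL_\star)^{1/3}+\sqrt{\Delta_S}+\sqrt{sL_\star}+s^2\big)$.*

Part (b) implies both cases of the parameter-free bipartite bound of Lee et al. (2020), and interpolates between them.

Part (a) is not tight in general. Take $m\ge2$ loopless arms that all observe each other. Give each a private observer with a self-loop, and add an isolated best arm with a self-loop. Let $L_\star=T/2$ with $T\ge m^5$. Let the loopless arms have gap $T/2$ and the private observers have gap $T/m$.

Every admissible $\mathcal D$ then has $\Delta(\mathcal D)\ge T/2$, so part (a) gives only $\tilde O(T^{2/3})$. But an independent set contains at most one loopless arm, so $\Gamma_{m+1}\le T/m$. Theorem 5 therefore gives $\tilde O(T^{2/3}/m^{1/3})$.

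## 4. A Matching Lower Bound

The lower bound makes the arms of a worst independent set compete to be best. Every other arm gets a gap proportional to its allowance. The proof is in Appendix B.

**Theorem 7.** *Let $L\in[0,T]$, $\Delta\in[0,T]^K$ and $0<r\le\min\{T,R(L,\Delta)\}$. Assume that*

$$
\text{for each loopless arm $i$ there is $v\ne i$ with $v\not\to i$ or $\Delta_v\le r$.}\tag{4}
$$

*Then every algorithm has regret $\Omega(r/J)$ on some loss sequence with $L_\star\le L+r$ and $L_j-L_\star\le\max\{\Delta_j,r\}$ for all $j$.*

Condition (4) always holds if every loopless arm is weakly observable. For the gap vector of an actual loss sequence, it can fail only when the unique best arm is loopless and observed by all other arms. This is the degenerate case mentioned in the abstract. Theorem 5 can be loose there, as it is on the loopless clique.

The slack $r$ changes the upper bound by at most a constant factor. Indeed, adding $r\le R(L,\Delta)$ to $L$ and to every gap at most triples $R$.

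**Corollary 8.** *Suppose that every loopless arm is weakly observable. Let $r=\min\{R(L,\Delta),\min_j\Delta_j\}$, and assume $L\ge r$. Over the sequences with $L_\star\le L$ and $L_j-L_\star\le\Delta_j$ for all $j$, the minimax regret is $\tilde\Omega(r)$ and $\tilde O(r+k^2)$. When $L=T$, the term $k^2$ can be removed.*

Setting $L=\Delta_j=T$ gives the unrestricted minimax regret of these graphs at every horizon, up to logarithmic factors.

## 5. An Efficient Algorithm for Dominating Sets

We can compete with the cheapest dominating set without ever computing one. We run Exp3-IX (Kocák et al., 2014) and reward each arm for the variance it would remove. Given an integer $n\in[T]$, let $\eta=1/\sqrt{nT}$ and

$$
\pi_{t,j}\propto\exp\Big(-\eta\sum_{s<t}(\hat\ell_{s,j}-h_{s,j})\Big),\quad
\hat\ell_{t,j}=\frac{\ell_{t,j}\mathbb 1\{i_t\to j\}}{W_{t,j}+\eta},\quad
h_{t,j}=\sum_{i:\,j\to i}\frac{\eta\,\pi_{t,i}}{(W_{t,i}+\eta)^2}.
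$$

Each round takes time linear in the size of the graph.

**Theorem 9.** *For every $\mathcal D$ that dominates the loopless arms and satisfies $|\mathcal D|+\alpha_S\le n$, this algorithm has $\mathrm{Reg}\le\Delta(\mathcal D)/n+\tilde O(\sqrt{nT})$.*

Unlike Theorem 5, this bound has $T$ in place of $L_\star$ and requires $n$ to be tuned. The proof is in Appendix C.

## Conclusions and Open Problems

The cost of observation is governed by the final gaps of the arms needed to dominate an independent set. Three questions remain. Can Theorem 5 be attained in polynomial time? Is an additive polynomial in $k$ needed to adapt to $L_\star$ and $\Delta$ together? What is the right rate when (4) fails?

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 1

Fix $j$, $I$ and $\lambda$, and drop $j$ from the notation. Let $Y_t=1+\mathbb 1\{i_t\to j\}\,\ell_t/(\lambda W_t)$, with $Y_t=1$ if $W_t=0$. This variable is $\mathcal F_{t+1}$-measurable. Since $i_t$ is independent of the loss sequence given $\mathcal F_t$,

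$$
\mathbb E[Y_t\mid\mathcal F_t,\ell]\le e^{\ell_t/\lambda},\qquad
\mathbb E_t[1/Y_t]=1-W_t\,\mathbb E_t\frac{\ell_t}{\lambda W_t+\ell_t}\le\exp\Big(-\frac{W_t\mu_t}{1+\lambda W_t}\Big).
$$

Hence both $\prod_{t\in I}Y_te^{-\ell_t/\lambda}$ and $\prod_{t\in I}Y_t^{-1}e^{W_t\mu_t/(1+\lambda W_t)}$ have mean at most one. With probability at least $1-2e^{-J}$, both are at most $e^J$. Multiplying them and taking logarithms gives

$$
\sum_{t\in I}\Big(\frac{\lambda W_t}{1+\lambda W_t}\mu_t-\ell_t\Big)\le2J\lambda.
$$

Take a union bound over $j$, $I$ and the powers of two $\lambda<2T$. The failure probability is at most $4KT^3e^{-J}\le1/T$. The left side increases with $\lambda$ and never exceeds $T$. So the inequality extends to every $\lambda\ge1$ with $4J\lambda$ on the right. Set $\xi=T$ on failure and $\xi=0$ otherwise. ∎

### A.2 Proof of Lemma 2

Let $\mathcal H$ be the family of sets $D$ with $|D|\le n$ and $\Delta(D)\le\Gamma_n$, so that $|\mathcal H|\le(K+1)^n$. Arms outside $V_+$ can be deleted from any such set without changing what it dominates. Suppose that each $D\in\mathcal H$ leaves more than $q(B)/2$ of the mass of $B$ undominated.

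Let $f_j=q(\{i\in B:j\to i\})$. Then $\sum_{j\in B}q_jf_j\le\sum_{i\in B}q_iW_i(q)\le wq(B)$. Therefore $B'=\{j\in B:f_j\le8w\}$ has mass at least $\frac78q(B)$.

We pick $Jn$ arms in sequence. An arm is *available* if it lies in $B'$ and is neither an in-neighbor nor an out-neighbor of an earlier pick. Thus a loopless arm may be picked repeatedly, and an arm with a self-loop at most once. Each pick removes available mass at most $w+8w$. Since $9Jnw\le q(B)/8$, the available mass stays at least $\frac34q(B)$. So every $D\in\mathcal H$ fails to dominate at least a quarter of the available mass.

Let $\mathrm{miss}(D)$ count, with multiplicity, the picks that $D$ does not dominate. Put $\Phi=\sum_{D\in\mathcal H}2^{-\mathrm{miss}(D)}$. Picking an available arm with probability proportional to $q$ multiplies $\Phi$ by at most $7/8$ in expectation. We make a pick that does at least this well. At the end,

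$$
\Phi\le(K+1)^n(7/8)^{Jn}<2^{-n},
$$

because $(8/7)^J\ge(KT)^2>2K+2$.

The picked arms form an independent set $U$. So some $D^+$ dominates $U$ with $|D^+|\le n$ and $\Delta(D^+\setminus U)\le\Gamma_n$. Then $D=D^+\setminus U$ belongs to $\mathcal H$. A pick missed by $D$ is dominated from within $U$, so it has a self-loop and lies in $D^+$. Each such arm was picked once. Thus $\mathrm{miss}(D)\le n$ and $\Phi\ge2^{-n}$, a contradiction. ∎

### A.3 Proof of Lemma 3

We argue by induction over requests. A request has $n_t\sigma<q(B_\sigma)\le1$, so its price is at most $\frac12$. Hence $\mathsf{spent}\le1$ throughout. Served requests have $n_t\ge N$, so their coefficients $32\sigma/M$ sum to at most $1/N$. By (2), each served set has $|D|\le N$ and $\Delta(D)\le NR$. Therefore

$$
\|x\|_1\le1,\qquad\|x\|_\infty\le1/N,\qquad\langle x,\Delta\rangle\le R.
$$

In particular $x_j\le kz_j$. By definition, $\|z\|_1\le1$ and $\langle z,\Delta\rangle\le R$. This proves the first sentence of the lemma.

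Next, $W_j(z)\ge z_j$ for each $j\in V_+$. This is clear if $j$ has a self-loop. Otherwise, $\{j\}$ is independent, so $j$ has an in-neighbor $j'\neq j$ with $\Delta_{j'}\le\Gamma_N\le NR$. Then $z_{j'}=1/(kN)\ge z_j$. The second sentence follows from $o_j\le\frac{k+1}4z_j$ and $z_j\ge1/(2K^2T)\ge2^{-J}$.

Finally, let $A\ge0$ be the maximum attained by $(j^\dagger,\tau^\dagger)$. Then $\sum_t(\ell_{t,v_t}-\ell_{t,i^\star})=-A$. For every $j$ and $\tau$ we also have $\sum_{t\ge\tau}(\ell_{t,j}-\ell_{t,i^\star})\le\Delta_j+A$. Applying this to each increment of $x$,

$$
\sum_t\langle u_t,\ell_t\rangle-L_\star\le\tfrac14\big(-A+\langle z,\Delta\rangle+\langle x_T,\Delta\rangle+A\|x_T\|_1\big)\le R/2.\qquad∎
$$

### A.4 Proof of Lemma 4

We use a discrete form of Khasminskii's lemma. If $a_s\ge0$ is $\mathcal F_s$-measurable and $\mathbb E_t\sum_{s\ge t}a_s\le c$ for all $t$, then

$$
\mathbb E_t\exp\Big(\frac1{2c}\sum_{s\ge t}a_s\Big)\le2.\tag{5}
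$$

To see this, let $Y_t=c+\mathbb E_t\sum_{s\ge t}a_s\in[c,2c]$. Then $\mathbb E_tY_{t+1}=Y_t-a_t\le Y_te^{-a_t/(2c)}$, and iterating gives (5).

Let $\chi_i^\sigma$ indicate that arm $i$ is dominated by the set of some level-$\sigma$ request served so far. Each $\chi_i^\sigma$ is nondecreasing in time.

Consider a level-$\sigma$ request in round $t$. Just before it, every $i\in B_\sigma$ satisfies

$$
\sigma/M\ge W_i(q)\ge W_i(y)\ge(8\sigma/M)\,\mathbb E_t\chi_i^\sigma,
$$

so $\mathbb E_t\chi_i^\sigma\le\frac18$. The request is served with posterior probability at least $\frac12$. Just after it, Lemma 2 therefore gives $\sum_{i\in B_\sigma}q_i\,\mathbb E_t\chi_i^\sigma\ge q(B_\sigma)/4$, where $q$ and $B_\sigma$ keep their values from the request. Let $\delta_i\ge0$ be the increase of $\mathbb E_t\chi_i^\sigma$. Then

$$
\langle q,\delta\rangle\ge q(B_\sigma)/8\ge n_t\sigma/8=(M/256)\cdot\text{price}.\tag{6}
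$$

Let $a_t$ be the total price of the requests in round $t$, and let $\delta_t$ be the sum of their vectors $\delta$. Both are $\mathcal F_t$-measurable. The number $\delta_{t,i}$ is the conditional mean of the number of levels at which $\chi_i^\sigma$ switches on in round $t$. Hence $\mathbb E_t\sum_{s\ge t}\delta_{s,i}\le J+1$. By (5) and Jensen's inequality,

$$
\mathbb E_t\max_i\sum_{s\ge t}\delta_{s,i}\le2(J+1)\ln(2K)\le J^2.
$$

Every value the target ever takes is at most $\bar u=e_{i^\star}+\frac14e_{j^\dagger}+o_T$ coordinatewise, and $\|\bar u\|_1\le2$. So every $q$ computed in round $s$ is at most $\mathbb E_s\bar u$. By (6) and the tower rule,

$$
\mathbb E_t\sum_{s\ge t}a_s\le\frac{256}M\,\mathbb E_t\sum_{s\ge t}\langle\bar u,\delta_s\rangle\le\frac{512J^2}M=\frac1{4J}.
$$

A second use of (5) gives $\mathbb P(\sum_sa_s>\frac12)\le2e^{-J}\le1/T$. ∎

### A.5 Proof of Theorem 5

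Define

$$
\lambda_t=400J^2M\rho_t,\qquad\bar\lambda=\max_t\lambda_t,\qquad\epsilon_{t,j}=\frac1{1+\lambda_tW_{t,j}}.
$$

Doob's inequality gives $\mathbb P(\max_t\mathbb E_tR\ge a)\le\mathbb ER/a$. Integrating over $a\in[1,2KT]$ shows that $\mathbb E\max_t\mathbb E_tR\le J\,\mathbb ER$. Thus

$$
\mathbb E\bar\lambda=O(J^6\,\mathbb ER).\tag{7}
$$

Also $n_t\le2\mathbb E_tN\le\rho_t/2$, so $\eta_t\le\frac12$.

**Step 1: decomposing the regret.** We have

$$
\mathbb E_t\ell_{t,i_t}=m_t+\tfrac12\langle q_t,g_t\rangle,\qquad\mathbb E_t\langle u_t,\mu_t\rangle=m_t+\langle p_t+y_t,g_t\rangle.
$$

By Lemma 3, the Bayesian regret is therefore at most

$$
\tfrac12\mathbb ER+\mathbb E\sum_t\langle u_t,\mu_t-\ell_t\rangle-\mathbb E\sum_t\big\langle p_t-\tilde p_t+\tfrac12q_t,\ g_t\big\rangle.\tag{8}
$$

On each sample path, $o_t$ is nondecreasing. So $(o_t)$ is a nonnegative combination of sequences $e_j\mathbb 1\{t\in I\}$, with total weight $o_{T,j}$ on arm $j$. By (3), $(b_t)$ is also such a combination, with total weight at most $\frac54$. The two total weights add up to at most $2$.

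Apply Lemma 1 to the pieces of $(b_t)$ with $\lambda=\bar\lambda$. Apply it to the pieces of $(o_t)$ on arm $j$ with $\lambda=\bar\lambda+1/\min_tW_{t,j}$. This gives

$$
\sum_t\langle u_t,\mu_t-\ell_t\rangle\le8J\bar\lambda+2\xi+4J\sum_{j\in V_+}\frac{o_{T,j}}{\min_tW_{t,j}}+\sum_{t,j}\mu_{t,j}\big(b_{t,j}\epsilon_{t,j}+o_{t,j}\min\{\epsilon_{t,j},\tfrac12\}\big).\tag{9}
$$

To bound the third term, fix $j\in V_+$ and let $Z=W_j(z)\ge2^{-J}$. Then $W_{t,j}\ge\frac12W_j(y_t)\ge\frac18\mathbb E_tZ$, while $o_{T,j}\le\frac{k+1}4Z$. Stopping when $\mathbb E_tZ$ first falls below $1/a$ shows that $\mathbb E[Z\,\mathbb 1\{\min_t\mathbb E_tZ<1/a\}]\le\min\{1,1/a\}$. Integrating over $a\in(0,2^J]$ yields $\mathbb E[Z/\min_t\mathbb E_tZ]\le1+J$. So the third term has mean $O(J^2k^2)$.

In the last term of (9), $\mu_t$ and $\epsilon_t$ are $\mathcal F_t$-measurable. Taking expectations thus replaces $b_t,o_t$ by $p_t,y_t$. By (7), (8) and (9), the Bayesian regret is at most $O(J^7\mathbb ER+J^2k^2)+\mathbb E\sum_tX_t$, where

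$$
X_t=\sum_j\mu_{t,j}\big(p_{t,j}\epsilon_{t,j}+y_{t,j}\min\{\epsilon_{t,j},\tfrac12\}\big)-\big\langle p_t-\tilde p_t+\tfrac12q_t,\ g_t\big\rangle\le1.
$$

Call round $t$ *good* if $q_t(B_\sigma)\le n_t\sigma$ at every level. If the final value of $\mathsf{spent}$ is at most $\frac12$, all rounds are good. By Lemma 4, the other rounds contribute at most $1$ to $\mathbb E\sum_tX_t$.

**Step 2: a good round.** We drop the subscript $t$. Recall that $W_j(\pi)\ge W_j(q)/2$. Split the arms according to $MW_j(q)$.

- Arms with $MW_j(q)>1$ have $\epsilon_j\le2M/\lambda$.
- For each of the $J$ levels $\sigma>2^{-J}$, arms with $MW_j(q)\in(\sigma/2,\sigma]$ have total $q$-mass at most $n\sigma$, and $\epsilon_j\le4M/(\lambda\sigma)$.
- The remaining arms have total $q$-mass at most $n2^{-J}\le nM/\lambda$. Here we use $\rho\le8KT$ and $2^J\ge3200J^2KT$.

Summing gives $\langle q,\epsilon\rangle\le5JMn/\lambda=\beta$. Since $\|p-\tilde p\|_1\le4J\beta$, we get

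$$
\langle p+y,\epsilon\rangle\le5J\beta=\eta/16.\tag{10}
$$

A class $C_l$ that was not zeroed has $\tilde p(C_l)\ge4\beta$. Therefore

$$
\sum_{j\in C_l}\tilde p_j\epsilon_jg_j\le2^{1-l}\beta\le\tfrac12\sum_{j\in C_l}\tilde p_jg_j.
$$

Arms in no class have $g_j\le2^{-J}$. It follows that

$$
\sum_jg_j\big(p_j\epsilon_j+y_j\min\{\epsilon_j,\tfrac12\}\big)\le\langle p-\tilde p,g\rangle+\tfrac12\langle\tilde p+y,g\rangle+2^{-J}.
$$

Substitute $\mu_j=m+g_j$ into $X_t$. The terms in $g$ cancel, and (10) leaves

$$
X_t\le\eta_tm_t/16+2^{-J}.\tag{11}
$$

**Step 3: passing to $L_\star$.** We have $\mathbb P_t(N\ge n_t)\ge\frac12$ and $\mathbb P_t(R\le\rho_t)\ge\frac34$. Hence

$$
\mathbb P_t(N/R\ge\eta_t)\ge\tfrac14.\tag{12}
$$

In a good round, $b_{t,i^\star}\ge\frac14$ and (10) give $\mathbb E_t\epsilon_{t,i^\star}\le4\langle p_t,\epsilon_t\rangle\le\frac18$. Together with (12), this implies $\mathbb E_t[(N/R)(1-\epsilon_{t,i^\star})]\ge\eta_t/8$. Since $m_t\le\mu_{t,i^\star}$,

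$$
\mathbb E\sum_{t\text{ good}}\frac{\eta_tm_t}{16}
\le\frac12\mathbb E\Big[\frac NR\sum_t(1-\epsilon_{t,i^\star})\mu_{t,i^\star}\Big]
\le\frac12\mathbb E\Big[\frac NR\big(L_\star+4J\bar\lambda+\xi\big)\Big].
$$

The last step is Lemma 1 with $\lambda=\bar\lambda$. By (2) and (7), the right side is $O(J^7\mathbb ER)$. With (11), the Bayesian regret is at most $C(J^7\mathbb ER+J^2k^2)$ for an absolute constant $C$.

**Step 4: removing the prior.** Restrict the losses to multiples of $1/T$. Consider the finite zero-sum game between deterministic policies and loss sequences, with payoff

$$
\sum_t\ell_{t,i_t}-L_\star-C\big(J^7R(L_\star,\Delta)+J^2k^2\big).
$$

We have shown that every prior admits a policy with nonpositive expected payoff. By von Neumann's minimax theorem, a single randomized policy has nonpositive expected payoff on every sequence.

For general losses, round each observation down to a multiple of $1/T$. This does not increase $L_\star$, and it increases each gap by at most $1$. So it increases $R$ by at most $1$. The true regret exceeds the rounded regret by at most $1$. This proves the first claim.

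For the second claim, define $R$ and $N$ using $R(T,\Delta)$, so that $NT\le R^2$. Lemmas 3 and 4 are unchanged. In (9), use $\lambda=\bar\lambda$ for all pieces. This removes the third term and replaces $\min\{\epsilon_{t,j},\frac12\}$ by $\epsilon_{t,j}$. In a good round, (10) and (12) give

$$
X_t\le\eta_t/16\le\mathbb E_t[N/R]\le\mathbb E_tR/T.
$$

Sum over $t$ and repeat Step 4. ∎

### A.6 Proof of Corollary 6

For (a), the set $\mathcal D\cup(U\cap S)$ dominates any independent $U$. So $\Gamma_{|\mathcal D|+\alpha_S}\le\Delta(\mathcal D)$. We may assume $\mathcal D\subseteq V_+$, which gives $|\mathcal D|+\alpha_S\le2k$. Now apply (1).

For (b), ignore all edges except the self-loops and the edges from $S$ to loopless arms. Then $k=s$. An independent set $U$ that meets $S$ is dominated by $U\cap S$. Any other independent set is dominated by the best arm of $S$. So $\Gamma_s\le\Delta_S$, and (1) applies again. ∎

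## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 7

First suppose that $r<32000J$. In round one, give loss $0$ to the arm least likely to be played, and loss $\min\{1,r\}$ to the others. Let all later losses be zero. The regret is at least $\frac12\min\{1,r\}=\Omega(r/J)$.

Now let $r\ge32000J$, and put

$$
H=\min\{L+r,r^2\},\qquad a=\frac H{128J},\qquad\theta=\frac1{1000J}.
$$

Then $32\le\theta r\le a/2$. For $A\subseteq[K]$, define costs $c^A_j=r$ if $j\in A$, and $c^A_j=\max\{\Delta_j,r\}$ otherwise. Call a sequence *admissible* if it meets the constraints in the theorem. Suppose for contradiction that some algorithm has regret at most $\theta r/32$ on every admissible sequence.

**Step 1: an expensive independent set.** Let $\nu=\min\{r/3,\ r^2/(9L)\}$, so that $\nu\ge r^2/(9(L+r))$.

If $\nu\ge1$, put $n=\lfloor\nu\rfloor$. Since $r\le R(L,\Delta)$, we have $\Gamma_n\ge nr/3$. Let $U$ attain $\Gamma_n$. Any $D$ that dominates $U$ has $|D|>n$ or $\Delta(D\setminus U)\ge nr/3$. Either way, $c^U(D)\ge\nu r/6$. If $\nu<1$, the same bound holds for any singleton $U$.

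In both cases $U$ is nonempty, so we also have $c^U(D)\ge r$. Therefore

$$
c^U(D)\ge\frac{r^3}{54H}\quad\text{for every $D$ that dominates $U$.}\tag{13}
$$

**Step 2: low regret yields cheap dominating sets.** We claim that for every $A$ and $v\in A$, some set of $c^A$-cost at most $r^3/(200H)$ dominates $A\setminus\{v\}$.

Write $c=c^A$. Under $P_0$, let all losses be independent Bernoulli variables, with mean $a/T$ for arm $v$ and mean $(a+\theta c_j)/T$ for $j\ne v$. For $i\in A\setminus\{v\}$, obtain $P_i$ by lowering the mean of arm $i$ to $(a-\theta r)/T$. All means are at most $\frac12$.

Under each of these laws, Bernstein's inequality shows that with probability at least $1-2Ke^{-J}\ge1-1/T$, every arm satisfies

$$
|L_j-\mathbb EL_j|\le\sqrt{2J(a+\theta c_j)}+J\le r/8+\theta c_j+\tfrac32J\le\theta c_j+r/5.
$$

On this event, $L_j\in[a-r/4,\ a+c_j/4]$ for all $j$. So $L_\star\le a+r/4\le L+r$ and $L_j-L_\star\le c_j$, and the sequence is admissible. Under each law, the expected regret against the arm of smallest mean is therefore at most $\theta r/32+1\le\theta r/16$.

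Let $t_j$ be the expected number of plays of arm $j$ under $P_0$. The regret bound gives $\sum_{j\ne v}t_jc_j\le Tr/16$. Hence $t_v\ge15T/16$ and $\sum_jt_jc_j\le2Tr$. Under $P_i$, arm $v$ is played at most $T/16$ times in expectation. So the two laws of the history are at total variation distance at least $7/8$.

We now use Pinsker's inequality, the chain rule and $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. They give

$$
1\le\sum_{j\to i}t_j\cdot\mathrm{kl}\Big(\frac{a+\theta r}T,\frac{a-\theta r}T\Big)\le\frac{16\theta^2r^2}{aT}\sum_{j\to i}t_j.
$$

Thus the weights $16\theta^2r^2t_j/(aT)$ form a fractional cover of $A\setminus\{v\}$, of cost at most $32\theta^2r^3/a$. Weighted set cover on at most $K$ elements has integrality gap at most $1+\ln K\le J$ (Chvátal, 1979). The claim follows, because $32J\theta^2r^3/a\le r^3/(200H)$.

**Step 3: the contradiction.** Fix $i\in U$. The claim with $A=U$ and $v=i$ dominates $U\setminus\{i\}$ at $c^U$-cost at most $r^3/(200H)$.

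To dominate $i$, choose $v\ne i$ as in (4) if $i$ is loopless, and arbitrarily otherwise. The claim with $A=\{i,v\}$ gives an arm $j\to i$ with $c_j^A\le r^3/(200H)$. If $i$ is loopless, the choice of $v$ ensures that $c^A_j=\max\{\Delta_j,r\}\ge c_j^U$. If $i$ has a self-loop, we use $i$ itself, for which $c_i^U=r\le c^A_j$.

Hence $U$ is dominated at $c^U$-cost at most $r^3/(100H)$. This contradicts (13). ∎

### B.2 Proof of Corollary 8

Always playing the arm with the smallest $\Delta_j$ has regret at most $\min_j\Delta_j$. The function $R$ is nondecreasing in all its arguments, so Theorem 5 supplies the other upper bounds. For the lower bound we may assume $r>0$. Since $R(L/2,\Delta)\ge R(L,\Delta)/2$, we can apply Theorem 7 with $L/2$ and $r/2$. ∎

## Appendix C. Proof of Theorem 9

We have $\eta h_{t,j}\le1$, and $e^{-x}\le1-x+x^2$ for $x\ge-1$. So the standard analysis of exponential weights gives, for every distribution $u$,

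$$
\sum_t\langle\pi_t-u,\hat\ell_t-h_t\rangle\le\frac{\ln K}\eta+\eta\sum_{t,j}\pi_{t,j}\big(\hat\ell_{t,j}^2+h_{t,j}^2\big).
$$

Let $V_t=\sum_i\pi_{t,i}/(W_{t,i}+\eta)$. Direct calculation shows that $\mathbb E_t\hat\ell_t\le\ell_t$ and

$$
\mathbb E_t\langle\pi_t,\ell_t-\hat\ell_t\rangle\le\eta V_t,\qquad
\mathbb E_t\sum_j\pi_{t,j}\hat\ell_{t,j}^2\le V_t,\qquad
\eta\sum_j\pi_{t,j}h_{t,j}^2\le\langle\pi_t,h_t\rangle\le\eta V_t.
$$

Keeping the negative term $-\langle u,h_t\rangle$, we obtain

$$
\mathbb E\sum_t\langle\pi_t-u,\ell_t\rangle\le\frac{\ln K}\eta+\eta\,\mathbb E\sum_{t,i}\pi_{t,i}\Big[\frac4{W_{t,i}+\eta}-\frac{W_i(u)}{(W_{t,i}+\eta)^2}\Big].
$$

Take $u=\frac1n\mathbf 1_{\mathcal D}+(1-|\mathcal D|/n)e_{i^\star}$, whose total loss is $L_\star+\Delta(\mathcal D)/n$. For a loopless arm $i$ we have $W_i(u)\ge1/n$, so the bracket is at most $\max_x(4x-x^2/n)=4n$. If $S$ is nonempty, Kocák et al. (2014, Lemma 1) give

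$$
\sum_{i\in S}\frac{\pi_{t,i}}{W_{t,i}+\eta}\le2\alpha_S\ln\Big(1+\frac{\lceil K^2/\eta\rceil+K}{\alpha_S}\Big)+2=\tilde O(n).
$$

Substituting $\eta=1/\sqrt{nT}$ completes the proof. ∎

## References

- R. Aharoni, E. Berger, R. Ziv. A tree version of Kőnig's theorem. *Combinatorica*, 2002.
- N. Alon, N. Cesa-Bianchi, O. Dekel, T. Koren. Online learning with feedback graphs: Beyond bandits. *COLT*, 2015.
- S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.
- S. Bubeck, M. Sellke. First-order Bayesian regret analysis of Thompson sampling. *ALT*, 2020.
- H. Chen, Z. Huang, S. Li, C. Zhang. Understanding bandits with graph feedback. *NeurIPS*, 2021.
- V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 1979.
- S. Ito, T. Tsuchiya, J. Honda. Nearly optimal best-of-both-worlds algorithms for online learning with feedback graphs. *NeurIPS*, 2022.
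- T. Kocák, A. Carpentier. Online learning with feedback graphs: The true shape of regret. *ICML*, 2023.
- T. Kocák, G. Neu, M. Valko, R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.
- T. Lattimore, C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.
- C.-W. Lee, H. Luo, M. Zhang. A closer look at small-loss bounds for bandits with graph feedback. *COLT*, 2020. arXiv:2002.00315.
- T. Lykouris, K. Sridharan, É. Tardos. Small-loss bounds for online learning with partial information. *COLT*, 2018.
- S. Mannor, O. Shamir. From bandits to experts: On the value of side-observations. *NeurIPS*, 2011.
- T. V. Marinov, M. Mohri, J. Zimmert. Stochastic online learning with feedback graphs: Finite-time and asymptotic optimality. *NeurIPS*, 2022.
- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
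- D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.
- Y. Wu, A. György, C. Szepesvári. Online learning with Gaussian payoffs and side observations. *NeurIPS*, 2015.
- M. Zhang, Y. Zhang, H. Luo, P. Mineiro. Near-optimal first-order regret for bandits with feedback graphs. arXiv:2610.40861, 2026.
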